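# Strongly Convex Federated Learning Under Arbitrary Client–Region Schedules: Near-Optimal Acceleration Without a Gradient Table

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multimodal federated learning with pruned uploads, each round delivers only some regions of some clients' gradients. We study how fast one can learn under an arbitrary prescribed pattern of such deliveries. The local losses are smooth and convex, the objective is quadratically regularized, and partial gradients are exact and evaluated at unpruned models. To each schedule we attach a shortest-path length $S$, determined by the stalest region in each time window. We give an online algorithm that reduces the expected optimality gap by a factor $\frac32e^{-\Omega(S/\Lambda)}$. Here $\Lambda=O(\log 2\kappa N)$ for $N$ equally smooth clients and condition number $\kappa$. The clients are stateless, the server stores $O(\log 2\kappa)$ model-sized vectors in expectation, and a scheduled region costs $O(\log2\kappa)$ uploads. Conversely, suppose that one region is held by all clients and is a stiffest region for each. Then, in high dimension, no randomized algorithm with bounded queries beats $e^{-20S}$, whatever its memory. Consequently, two schedules with identical summed squared staleness can differ in round complexity by a factor of order $\sqrt N/\log\kappa$.**

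***Index Terms*—Multimodal federated learning, partial gradients, staleness, acceleration, lower bounds**

## I. Introduction

An edge device can rarely upload the whole gradient of a multimodal model within one round. Its channel may support only a few filters, and a modality may go unreported for a long time. The server therefore works with a table of gradient pieces, indexed by client and by model region, whose entries all have different ages.

Xie *et al.* [1] base their mFedDNP framework on this table. Their convergence bound contains the sum of the squared ages, and they schedule clients and regions to make that sum small. They also move the table from the server to the clients. Two questions remain. Which property of a schedule limits the best possible learning algorithm? Is the table needed at all?

This paper answers both questions for smooth, strongly convex objectives with exact partial gradients, up to a logarithmic factor in the convergence exponent. The lower bound requires a region common to all clients (Assumption 2).

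### A. Related Works

Stored client gradients underlie MIFA [2] and FedVARP [3], and MIFA already describes the client-side table with difference uploads. For incremental aggregated gradient methods, the established round complexity is $O(\kappa\tau_{\max}\log(1/\epsilon))$, where $\tau_{\max}$ is the largest age [4]–[6]. Running Nesterov's method [7] and waiting for every piece gives $O(\sqrt\kappa\,\tau_{\max}\log(1/\epsilon))$. Table-free methods such as [8] assume a stochastic model of availability. Guarantees in terms of delay quantiles are known when all workers sample the same objective [9].

The closest results on unequal update rates are accelerated gradient sliding for two functions [10], an optimal method for two blocks of variables [11], and the multi-timescale primal–dual method of Zhang and Jaillet [12]. The last of these depends on averages of fixed update periods, and it updates each dual block as a whole. Accelerated coordinate and finite-sum methods [13], [14] draw the queried piece at random themselves. None of these results covers an arbitrary sequence of client–region masks.

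We do not study the bias caused by deleting weights in the forward pass [15]. Like the convergence analysis of [1], we regard an uploaded region as a block of the unpruned local gradient.

### B. Motivations and Contributions

The usual proofs of acceleration sum affine lower bounds on the losses, and each such bound needs a complete gradient at one point. Pieces taken at different points give no lower bound. Waiting for a complete gradient slows a client to the pace of its stalest region, and Section V shows that this can cost a polynomial factor. Our contributions are as follows.

- We construct an accelerated algorithm for every data-independent client–region schedule. It needs no knowledge of future masks.
- The algorithm replaces the table of $N$ gradients by logarithmically many server vectors in expectation. The price is logarithmically many evaluations and uploads per scheduled region.
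- Under Assumption 2, we prove a lower bound for each individual schedule. It matches the algorithm's exponent up to a logarithmic factor.
- We show that summed squared staleness does not determine the optimal rate, and we give a guarantee in terms of the worst region.

Several ingredients are borrowed. The algorithm uses nested reference points [16], randomized debiasing [17], anytime averaging [18], and several momentum buffers, as in [19]. The lower bound uses Nesterov's chain [7], the flat regions of Woodworth and Srebro [20], and Moser's logarithmic test function [21]. The main new step is a stability argument. Resetting momentum at every dyadic scale produces a negative term of fractional Sobolev type, and convexity lets this term absorb all region-wise delay errors together.

### C. Organizations

Section II specifies the model and the algorithm. Section III gives the upper and lower bounds. Section IV turns them into a scheduling criterion, and Section V compares two schedules. Section VI concludes, and the Appendix contains the longer proofs.

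## II. System Model and Learning Mechanism

List the regions of all modalities as $r=1,\dots,R$, and write the model as $x=(x^{(1)},\dots,x^{(R)})$. The objective is

$$F(x)=\sum_{n=1}^N f_n(x)+\frac\mu2\|x\|^2,\qquad \mu>0,$$

with minimizer $x^*$ and minimum $F^*$. Aggregation weights are absorbed in the $f_n$. We regard the partial gradient $\nabla_r f_n$ as a full vector that vanishes outside region $r$.

**Assumption 1.** Each $f_n$ is convex and differentiable. For known constants $L_{n,r}\ge0$,

$$f_n(x+h)\le f_n(x)+\langle\nabla f_n(x),h\rangle+\frac12\sum_rL_{n,r}\|h^{(r)}\|^2 .$$

If $L_{n,r}=0$, then $f_n$ does not depend on region $r$. This models a permanently missing modality.

A *pair* is an index $(n,r)$ with $L_{n,r}>0$, and $L_{\min}$ is the smallest such constant. We set

$$L=\max_r\sum_{n=1}^NL_{n,r},\qquad \kappa=\frac L\mu,\qquad \Lambda=\ln(2\kappa)+\ln\Big(1+\frac{\mu}{L_{\min}}\Big),$$

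and assume $\kappa\ge1$. If all positive $L_{n,r}$ are equal, then $\Lambda=O(\ln 2\kappa N)$.

A *schedule* specifies which pairs are *active* in each round $t=1,\dots,T$. In [1], a pair is active when its client is selected and its region is retained. The schedule may depend on channels and ages, but not on the losses or on the algorithm's random bits.

In each round, an algorithm chooses finitely many points using the answers from earlier rounds. It may obtain $\nabla_rf_n$ at these points for every active pair. As in [1], the downlink is not charged.

### A. Multiscale Compensation Mechanism

The multiscale compensation (MSC) algorithm starts at the origin and runs in epochs. Let $\varepsilon_0$ be the small universal constant fixed in Appendix B. Choose the least $m\ge2$ such that

$$K:=2^m\ge m\sqrt{20\kappa/\varepsilon_0},\qquad\text{and put}\quad \gamma=\frac{\varepsilon_0K}{m^2L}. \tag{1}$$

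Thus $m=O(\ln2\kappa)$ and $K=O(\sqrt\kappa\ln2\kappa)$. The server treats the regularizer as a client $0$ with $L_{0,r}=\mu$, all of whose pairs are always active.

An epoch starts from a model $x_0$ and takes steps $k=0,\dots,K-1$, where step $k$ produces $x_{k+1}$. Write $p_k=x_{k+1}$, and $p_k=x_0$ for $k<0$. The *blocks* of level $\ell$ are

$$I_{\ell,b}=\{b2^\ell,\dots,(b+1)2^\ell-1\},\qquad b\in\mathbb Z.$$

Let $y_{\ell,b}$ be the mean of $p_k$ over $I_{\ell,b-2}$. An epoch has six components.

1) **Initial Sweep**: The server waits until every pair has been active once, and accumulates $\nabla F(x_0)$.

2) **Pacing**: The subsequent rounds are divided into nonempty *slots* $k=0,\dots,K-1$. Slot $k$ ends, and step $k$ is taken, after the first of its rounds at which

$$\sum_{n:\ (n,r)\text{ inactive in slots }k-h+1,\dots,k}L_{n,r}\le\frac{L}{h^2}\qquad\text{for all } r \text{ and } 1\le h\le k+1. \tag{2}$$

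3) **Task Creation**: A task $\theta$ consists of a block $I_\theta$, two points $y_\theta,y'_\theta$, and an opening slot in which both points are known.

- For $0\le\ell<m$ and $2\le b<K/2^\ell$, a *coarse* task has block $I_{\ell,b}$ and points $y_{\ell,b}$, $y_{\ell+1,\lfloor b/2\rfloor}$. It opens in the first slot of $I_{\ell,b-1}$.
- For $0\le k<K$, a *fine* task has block $I_{0,k}=\{k\}$ and points $p_k$, $y_{0,k}$. It opens in slot $k+1$, if that slot exists.

The *report* of pair $(n,r)$ on task $\theta$ is

$$d_{\theta,n,r}=\nabla_rf_n(y_\theta)-\nabla_rf_n(y'_\theta).$$

Since $y_{\ell,0}=y_{\ell,1}=x_0$, telescoping gives

$$\nabla F(p_k)=\nabla F(x_0)+\sum_{\theta:\,k\in I_\theta}\ \sum_{n,r}d_{\theta,n,r},\qquad 0\le k<K. \tag{3}$$

4) **Randomized Late Uploading**: A pair handles a task in its first active round after the task opens. Suppose that $I_\theta=I_{\ell,b}$ and that this round belongs to a slot in $I_{\ell,b+u-1}$. The report then has *delay* $u$ and *target* $I_{\ell,b+u}$. If the epoch contains no such round, we set $u=K/2^\ell-b$, so that the target lies just beyond the epoch.

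A report with $u=0$ has weight $\omega=1$. A report with $2^a\le u<2^{a+1}$ is *late, of class $a$*, and has weight $\omega=\omega_{\theta,a}$. The variables $\omega_{\theta,a}$ are independent. Each equals $3^a$ with probability $3^{-a}$ and zero otherwise. Reports of weight zero are not computed.

5) **Aggregation**: At step $k$ the server forms

$$G_k=\nabla F(x_0)+\sum_{\text{reports whose target contains }k}\omega\, d_{\theta,n,r}. \tag{4}$$

6) **Multiscale Momentum**: For $0\le j\le m$, let $q^j_k$ be the sum of $G_i$ over the indices $i\le k$ in the level-$j$ block containing $k$. With $\nu_j=1/m+2^{(j-m)/2}$, the server sets

$$z_k=x_0-\gamma\sum_{j=0}^m\nu_jq^j_k,\qquad x_{k+1}=x_k+\frac{z_k-x_k}{K+k+1}. \tag{5}$$

The next epoch starts from $x_K$. After round $T$, MSC outputs the result of its last completed epoch, or the origin if there is none.

**Theorem 1.** *In MSC, clients retain nothing between rounds. In any given round, the server stores one timestamp per pair and $O(\ln2\kappa)$ model-sized vectors in expectation. An active pair uploads at most $m=O(\ln 2\kappa)$ region-sized vectors and evaluates $O(\ln2\kappa)$ partial gradients in expectation.*

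*Proof:* The proof is in Appendix A. ∎

### B. Problem Formulation

Consider all instances that satisfy Assumption 1 and $F(0)-F^*\le1$, with regions of arbitrary finite dimension. Call a randomized algorithm *admissible* if three quantities are bounded independently of the instance and its dimension: the number of queries, their norms, and the norm of the output $\hat x$. The bounds may be arbitrarily large. The algorithm may know the whole schedule and may use unlimited memory.

MSC is admissible. It makes boundedly many updates with bounded coefficients, using only $\nabla F$ and differences of Lipschitz gradients.

For a given schedule, we wish to determine

$$\mathcal R_T=\inf_{\text{admissible algorithms}}\ \sup_F\ \mathbb E[F(\hat x)-F^*].$$

## III. Convergence Analysis

For $0\le t<t'\le T+1$, define

$$\lambda(t,t')=\max_r\sum_{\substack{1\le n\le N:\ (n,r)\text{ inactive}\\ \text{in rounds }t+1,\dots,t'-1}}L_{n,r},\qquad c(t,t')=\ln\Big(1+\sqrt{\frac{\mu}{\lambda(t,t')}}\Big). \tag{6}$$

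Thus $\lambda$ is the largest curvature that goes unreported in a single region during the window. We have $\lambda(t,t+1)=L$, and we put $c=\infty$ when $\lambda=0$. The *length* $S$ of the schedule is the shortest-path value

$$S(0)=0,\qquad S(t')=\min_{t<t'}\{S(t)+c(t,t')\},\qquad S=S(T+1). \tag{7}$$

The main estimate concerns one epoch.

**Lemma 1.** *Under Assumption 1, every completed epoch satisfies, conditionally on $x_0$,*

$$\mathbb E[F(x_K)-F^*]\le\tfrac23\,[F(x_0)-F^*].$$

*Proof:* The proof is in Appendix B. ∎

**Theorem 2.** *There is a universal constant $c_0>0$ such that, under Assumption 1, for every schedule and every $T$, MSC satisfies*

$$\mathbb E[F(\hat x)-F^*]\le\tfrac32\,e^{-c_0S/\Lambda}\,[F(0)-F^*].$$

*Proof:* The proof is in Appendix C. ∎

For the converse, a hard instance must be able to couple different regions.

**Assumption 2.** $L_{n,1}\ge L_{n,r}$ for all $n$ and $r$.

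This holds, for example, when each client has one smoothness constant for all its regions and some modality is held by every client.

**Theorem 3.** *Under Assumptions 1 and 2, every schedule satisfies $\mathcal R_T\ge e^{-20S}$.*

*Proof:* The proof is in Appendix D. ∎

**Remark 1.** Without Assumption 2, Theorem 3 holds if the maximum in (6) is replaced by any one fixed region. In the proof, one places the whole chain in that region.

**Remark 2.** The hard instance may depend on the schedule. Theorem 3 therefore does not constrain methods that draw a secret random schedule, such as [13], [14].

## IV. Problem Transformation and Solution

Theorems 2 and 3 separate the choice of the schedule from the choice of the learning algorithm.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$\frac{c_0S}{\Lambda}-\ln\frac32\ \le\ \ln\frac1{\mathcal R_T}\ \le\ 20S .$$

Take any family of feasible schedules, for instance those satisfying given deadline and resource-block constraints on the masks. Maximizing $S$ over the family and running MSC attains the best exponent available within that family, up to a factor $O(\Lambda)$ and an additive constant. This statement counts rounds. The larger upload in Theorem 1 costs a further factor $O(\ln2\kappa)$ in airtime.

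There is also a simple round-level criterion. Let the staleness $\tau^{(r)}_{n,t}$ be zero at $t=0$ and whenever the pair is active, and let it grow by one otherwise.

**Corollary 2.** *Let Assumption 1 hold. Suppose that, for $0\le t\le T$, every pair has $\tau^{(r)}_{n,t}+1\le\tau_{\max}$, and*

$$\max_r\ \frac1L\sum_{n=1}^NL_{n,r}\big(\tau^{(r)}_{n,t}+1\big)^2\le\bar\tau^2 . \tag{8}$$

*Then MSC reduces the expected gap by a factor $\epsilon\in(0,1)$ within*

$$O\big((\sqrt\kappa\,\bar\tau+\tau_{\max})\,\Lambda\ln(2/\epsilon)\big)$$

*rounds.*

*Proof:* A pair counted in $\lambda(t,t')$ has $\tau^{(r)}_{n,t'-1}+1\ge t'-t$. Hence $\lambda(t,t')\le L\bar\tau^2/(t'-t)^2$, and a hop of finite cost has $t'-t\le\tau_{\max}$. The inequality $\ln(1+s)\ge s/(1+s)$ gives

$$c(t,t')\ge\frac{t'-t}{\sqrt\kappa\,\bar\tau+\tau_{\max}}.$$

Sum this bound along a shortest path and apply Theorem 2. ∎

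Apart from the logarithm $\Lambda$, the largest age is no longer multiplied by any function of $\kappa$.

## V. Analytical Comparison

Criterion (8) sums over clients but takes the maximum over regions, whereas the objective of [1] sums over both. The following example shows that the difference matters.

Let $R=N\ge4$, $L_{n,r}=L/N$, $\kappa\ge N$, and $P=\lfloor\sqrt N\rfloor$. In both schedules below, $N$ slow pairs are active only in rounds divisible by $P$, and all other pairs are always active.

- In schedule A, the slow pairs are $(n,n)$ for $1\le n\le N$.
- In schedule B, the slow pairs are $(n,1)$ for $1\le n\le N$.

**Corollary 3.** *The two schedules have equal summed squared staleness in every round. Under A, MSC reaches relative error $\epsilon$ in $O(\sqrt\kappa\ln\kappa\,\ln(2/\epsilon))$ rounds. Under B, every admissible algorithm needs at least*

$$P\Big(\frac{\sqrt\kappa}{20}\ln\frac1\epsilon-1\Big)$$

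*rounds in the worst case. The same lower bound holds under A for admissible algorithms that use only complete local gradients.*

*Proof:* The two multisets of ages coincide. Schedule A satisfies Corollary 2 with $\bar\tau^2=2$, $\tau_{\max}=P\le\sqrt\kappa$ and $\Lambda=O(\ln\kappa)$.

Under B, the path through the multiples of $P$ has $\lambda=L$ on every hop. Hence $S\le(T/P+1)/\sqrt\kappa$, and Theorem 3 applies. Finally, complete gradients are available in the same rounds under A and B. ∎

## VI. Conclusion

For smooth, strongly convex federated learning with a common stiffest region, the length (7) determines the optimal convergence exponent of every prescribed client–region schedule, up to a logarithmic factor. This rate needs neither future masks nor a gradient table.

We have not closed the logarithmic gap or optimized the constants. Our results do not cover gradient noise, nonconvex losses, data-dependent scheduling, or pruning of the forward pass.

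## Appendix

### A. Proof of Theorem 1

All level-$\ell$ reports received during one level-$\ell$ block have the same target. A pair can therefore upload one weighted sum per level, and the server needs two accumulators per level. Each level also needs one momentum buffer, one running block sum, and its last three block means. The timestamps determine both (2) and the tasks that a pair has not yet handled.

The server draws the weights of a task when it opens. A task whose current delay is $u\ge1$ must be kept only if $\omega_{\theta,a}\ne0$ for some $a$ with $2^{a+1}>u$. For each level and each kind of task, the expected number kept is thus at most

$$1+\sum_{a\ge0}2^{a+1}3^{-a}=7.$$

Each kept task has two points and requires at most two evaluations from a pair. ∎

### B. Proof of Lemma 1

The symbols $\lesssim$, $\asymp$ and $C$ involve only universal constants that do not depend on $\varepsilon_0$. The slots, delays and targets are determined by the schedule, so the only randomness lies in the finitely many weights.

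Put $\Delta_k=F(x_k)-F^*$ and $D=\|x_0-x^*\|$. For $0\le k<K$, put

$$g_k=\nabla F(p_k),\qquad v_k=x_{k+1}-x_k,\qquad w_k=z_k-x^*.$$

The sequences $g,v,w,G,q^j$ are extended by zero to $\mathbb Z$. For sequences $\alpha,\beta$, write

$$\langle\alpha,\beta\rangle=\sum_k\langle\alpha_k,\beta_k\rangle,\qquad \alpha(J)=\sum_{k\in J}\alpha_k,\qquad (\delta\alpha)_k=\alpha_k-\alpha_{k-1}.$$

*1) Two Dual Norms:* For square-summable $\alpha$, let $\hat\alpha(\xi)=\sum_k\alpha_ke^{-ik\xi}$ and

$$\|\alpha\|_\pm^2=\frac1{2\pi}\int_{-\pi}^\pi\Big(|\xi|+\frac1K\Big)^{\pm1}\|\hat\alpha(\xi)\|^2\,d\xi .$$

These Hilbert norms are shift invariant and dual to each other, and their squares add over regions. Define

$$N_j(\alpha)^2=2^{-j}\sum_{|J|=2^j}\|\alpha(J)\|^2,$$

where $J$ ranges over all integer intervals of that length. We use four facts:

$$\|\alpha\|_-^2\lesssim\sum_{j=0}^mN_j(\alpha)^2, \tag{9}$$

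$$\|\beta\|_+^2\asymp\frac{\|\beta\|_2^2}{K}+\sum_{j=0}^m2^{-j}\sum_k\|\beta_{k+2^j}-\beta_k\|^2, \tag{10}$$

$$\|\beta\|_+\lesssim\|\delta\beta\|_-+\|\beta\|_2/\sqrt K, \tag{11}$$

$$\|\alpha\|_-^2\lesssim\sum_{\text{blocks }I\subseteq[0,K)}\|\alpha(I)\|^2\qquad\text{if }\alpha\text{ is supported in }[0,K). \tag{12}$$

The first three follow by comparing Fourier multipliers. Given $\xi$, take the largest $j\le m$ with $2^j|\xi|\le\pi$. Then $2^j\ge(|\xi|+1/K)^{-1}$. The multiplier of $N_j^2$ satisfies

$$2^{-j}\frac{\sin^2(2^j\xi/2)}{\sin^2(\xi/2)}\gtrsim2^j,$$

which gives (9).

The multiplier on the right of (10) is $1/K+\sum_j2^{2-j}\sin^2(2^j\xi/2)$. It is $\lesssim1/K+|\xi|$, because $\sin^2s\le\min(1,s^2)$. The same choice of $j$ gives the reverse bound when $|\xi|\ge1/K$, and the term $1/K$ gives it otherwise.

Fact (11) follows from $|\xi|\le\xi^2/(|\xi|+1/K)+1/K$ and $|1-e^{-i\xi}|\asymp|\xi|$.

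For (12), let $\bar\beta_I$ be the mean of a test sequence on $I$, and let $I^+$ be the parent block of $I$. Then

$$\langle\alpha,\beta\rangle=\langle\alpha([0,K)),\bar\beta_{[0,K)}\rangle+\sum_{I\subsetneq[0,K)}\langle\alpha(I),\bar\beta_I-\bar\beta_{I^+}\rangle .$$

Each $\bar\beta_I-\bar\beta_{I^+}$ is half the difference of two sibling means. Jensen's inequality and (10) therefore give

$$\|\bar\beta_{[0,K)}\|^2+\sum_I\|\bar\beta_I-\bar\beta_{I^+}\|^2\lesssim\|\beta\|_+^2 .$$

Cauchy–Schwarz and duality prove (12).

*2) Estimates for the Momentum:* Let

$$W_j=\sum_b\|G(I_{j,b})\|^2,\qquad W=\sum_{j=0}^m\nu_jW_j.$$

Then $\sum_j\nu_j\lesssim1$, $\sum_jW_j\le mW$ and $W_m\le W$. Expanding the square on each block shows that $\langle G,q^j\rangle\ge W_j/2$. Hence

$$\langle G,w\rangle\le D\sqrt{W}-\frac\gamma2W\le\frac{D^2}\gamma-\frac\gamma4W. \tag{13}$$

We claim that

$$\|G\|_-^2\lesssim mW,\qquad\|w\|_+^2\lesssim m(\gamma^2W+D^2),\qquad\|v\|_+^2\lesssim\frac{m\gamma^2W}{K^2}. \tag{14}$$

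The first bound follows from (12).

For the second, binary expansion writes $q^j_k$ as a sum of at most one block sum from each level $l$. A given level-$l$ block occurs for at most $2^l$ values of $k$. Since $\nu_l\ge2^{(l-m)/2}$,

$$\|q^j\|_2\le\sum_l\sqrt{2^lW_l}\lesssim\sqrt{KW}. \tag{15}$$

Moreover, $(\delta q^j)_k=G_k-H^j_{k-1}$, where $H^j$ equals $G(I)$ at the last index of each level-$j$ block $I$ and vanishes elsewhere. By (12),

$$\|H^j\|_-^2\lesssim jW_j+\sum_{l\ge j}W_l.$$

Thus (11) and (15) give $\|q^j\|_+\lesssim\sqrt{mW_j}+\sqrt{mW}$. Summing with the weights $\nu_j$ yields

$$\|(z-x_0)\mathbf 1_{[0,K)}\|_+\lesssim\gamma\sqrt{mW}.$$

Since $\|\mathbf 1_{[0,K)}\|_+^2\lesssim m$ by (10), the second bound follows.

For the third bound, (5) gives

$$x_k-x_0=\frac1{K+k}\sum_{i<k}(z_i-x_0).$$

By (15), $\max_k\|x_k-x_0\|^2\lesssim\gamma^2W$ and $\|v\|_2^2\lesssim\gamma^2W/K$. For $h\le K$, the sequence $\tilde x=(x-x_0)\mathbf 1_{[0,K)}$ therefore satisfies

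$$\sum_k\|\tilde x_{k+h}-\tilde x_k\|^2\le h^2\|v\|_2^2+2h\max_k\|\tilde x_k\|^2\lesssim h\gamma^2W.$$

So $\|\tilde x\|_+^2\lesssim m\gamma^2W$ by (10).

Finally, $v$ is $(z-x)\mathbf 1_{[0,K)}$ multiplied by $1/(K+k+1)$. Extended by constants, this scalar sequence is bounded by $1/K$ and is $K^{-2}$-Lipschitz. By (10), multiplication by it has norm $\lesssim1/K$ for $\|\cdot\|_+$. This proves (14).

*3) Convexity Controls All Reports:* Define

$$\rho(x,y)^2=\sum_{n,r}\frac{\|\nabla_rf_n(x)-\nabla_rf_n(y)\|^2}{L_{n,r}},\qquad \mathcal E=\sum_\theta\rho(y_\theta,y'_\theta)^2,$$

where the first sum runs over all pairs, including those of client $0$. We prove that

$$\mathcal E\lesssim m(\Delta_0+\Delta_K)+\|g\|_-\|v\|_+ . \tag{16}$$

A convex $1$-smooth function $f$ satisfies [7, Thm. 2.1.5]

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

Apply this to each $f_n$ after rescaling its regions, and sum over $n$. This gives

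$$\rho(x,y)^2\le2\big[F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big]. \tag{17}$$

Symmetrizing gives $\rho(x,y)^2\le\langle\nabla F(x)-\nabla F(y),x-y\rangle$.

Put $p_k=x_K$ for $k\ge K$, so that $\delta p=v$ on $\mathbb Z$. Define

$$M(i,k)=\langle g_i-g_k,p_i-p_k\rangle+(\Delta_0+\Delta_K)\,\mathbf 1\{\text{exactly one of }i,k\text{ lies in }[0,K)\}.$$

By (17) and $F\ge F^*$, we have $M\ge0$ everywhere, and $\rho(p_i,p_k)^2\le2M(i,k)$ whenever $i,k<K$.

If $y$ is the mean of $p$ on a block $B\subseteq[0,K)$, then

$$\frac1{|B|}\sum_{i\in B}\rho(p_i,y)^2\le\frac1{|B|}\sum_{i\in B}\langle g_i,p_i-y\rangle=\frac1{2|B|^2}\sum_{i,k\in B}M(i,k).$$

For a block of negative indices, the left side is zero.

Consider a task with block $I_{\ell,b}$, and let $h=2^\ell$. Its two points are means over blocks of length $h$ or $2h$ inside $V_\theta=[(b-5)h,(b+1)h)$. The triangle inequality for $\rho$, averaged over these two blocks, gives

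$$\rho(y_\theta,y'_\theta)^2\lesssim h^{-2}\sum_{i,k\in V_\theta}M(i,k).$$

Two indices at distance $s$ lie together in $O(1)$ such windows per level, and only when $6h>s$. Therefore

$$\mathcal E\lesssim\sum_{s=1}^{6K}s^{-2}\sum_{k\in\mathbb Z}M(k,k+s).$$

The indicator in $M(k,k+s)$ is nonzero for at most $2s$ values of $k$, so it contributes $\lesssim m(\Delta_0+\Delta_K)$. By Parseval's identity, the inner products contribute at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sum_ss^{-2}|e^{is\xi}-1|^2}{|1-e^{-i\xi}|}\,\|\hat g\|\,\|\hat v\|\,d\xi\ \lesssim\ \|g\|_-\|v\|_+,$$

because $\sum_ss^{-2}\min(4,s^2\xi^2)\lesssim|\xi|$. This proves (16).

*4) Estimates for the Late Reports:* Fix a task with block length $h$. If the task is coarse, its class-$a$ pairs are inactive in the first $2^ah$ slots after it opens. If it is fine and $a\ge2$, they are inactive in the first $2^a-2$ slots. Use (2) in these cases, and the trivial bound $L+\mu\le2L$ otherwise. For every $r$, we obtain

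$$\sum_{n:\ (\theta,n,r)\text{ has class }a}L_{n,r}\lesssim\frac{L}{4^ah^2}. \tag{18}$$

For a late report $d$, write $I$ for its task's block and $I'$ for its target. With sums over late reports, let

$$\bar e=\sum d\,(\mathbf 1_I-\mathbf 1_{I'}),\qquad e=\sum\omega\, d\,(\mathbf 1_I-\mathbf 1_{I'}).$$

We prove that

$$\mathbb E\|e\|_-^2\lesssim L\,\mathbb E\mathcal E,\qquad\mathbb E\|g-G\|_-^2\lesssim m^2L\,\mathbb E\mathcal E,\qquad\mathbb E\langle g-G,w\rangle=\mathbb E\langle e,w\rangle. \tag{19}$$

Consider one report of level $\ell$ and class $a$, and an interval $J$ of length $2^j$. The number $|J\cap I|-|J\cap I'|$ has absolute value at most $\min(h,2^j)$. It vanishes unless $J$ meets $I\cup I'$ and has an endpoint in the interval hull of $I\cup I'$. That hull has length at most $2^{a+1}h$. Counting such intervals gives

$$N_j(\mathbf 1_I-\mathbf 1_{I'})^2\lesssim h^2\min\{2^{j-\ell},\,1,\,2^{\ell+a-j}\}\le h^2\,2^{a/2}\,2^{-|j-\ell|/2}. \tag{20}$$

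Let $\bar e^{\ell,a}$ be the part of $\bar e$ of level $\ell$ and class $a$, and let $\mathcal E_\ell$ be the level-$\ell$ part of $\mathcal E$. By the endpoint condition, only $O(2^a)$ tasks contribute to $\bar e^{\ell,a}(J)$ for a given $J$. By (18), the constants $L_{n,r}$ of the contributing reports sum to $O(2^{-a}L/h^2)$ in each region.

Apply Cauchy–Schwarz with these weights in each region, sum over $J$, and use (20). The result is

$$N_j(\bar e^{\ell,a})^2\lesssim2^{-a/2}\,2^{-|j-\ell|/2}\,L\,\mathcal E_\ell .$$

Hence $N_j(\bar e)\lesssim\sum_\ell2^{-|j-\ell|/4}\sqrt{L\mathcal E_\ell}$. Young's convolution inequality and (9) give

$$\|\bar e\|_-^2\lesssim L\mathcal E. \tag{21}$$

We next treat the randomness. Let $k$ be the last index of $I_\theta$. The weights of $\theta$ enter (4) only after step $k$. They are therefore independent of $z_0,\dots,z_k$, and of the reports of all tasks whose blocks end by $k$.

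Consequently, consider any sum $\sum_{\theta,a}(\omega_{\theta,a}-1)\Phi_{\theta,a}$ in which $\Phi_{\theta,a}$ is a fixed linear function of the reports of $\theta$. Its cross terms have zero mean. Indeed, in each cross term, the weight whose block ends last is independent of all the other factors, with ties broken arbitrarily. Thus the second moment of the sum is at most $\sum_{\theta,a}3^a\,\mathbb E\|\Phi_{\theta,a}\|_-^2$.

By (9) and the first bound in (20), $\|\mathbf 1_I-\mathbf 1_{I'}\|_-^2\lesssim(a+1)h^2$. Cauchy–Schwarz and (18) now give

$$\mathbb E\|e-\bar e\|_-^2\lesssim\sum_{a\ge0}(a+1)(3/4)^aL\,\mathbb E\mathcal E\lesssim L\,\mathbb E\mathcal E.$$

Together with (21), this proves the first claim in (19).

By (3) and (4), again with sums over late reports,

$$g-G=\bar e+\sum_{I'\subseteq[0,K)}(1-\omega)\,d\,\mathbf 1_{I'}+\sum_{I'\not\subseteq[0,K)}d\,\mathbf 1_{I'}.$$

The definition of the norm gives $\|\mathbf 1_{I'}\|_-^2\lesssim mh^2$. By the preceding argument, the middle term has second moment $\lesssim mL\,\mathbb E\mathcal E$.

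In the last term, the reports of a given level and class $a$ come from $O(2^a)$ tasks. By (18), the constants $L_{n,r}$ of one level then sum to $O(L/h^2)$ in each region. Cauchy–Schwarz bounds the norm of this term by

$$C\sum_\ell\sqrt{mL\mathcal E_\ell}\le Cm\sqrt{L\mathcal E}.$$

This proves the second claim in (19).

Since $w$ vanishes outside $[0,K)$,

$$\langle g-G,w\rangle=\langle e,w\rangle+\sum(1-\omega)\langle d\,\mathbf 1_I,w\rangle.$$

Each term of the last sum has mean zero by the independence noted above. This proves the third claim.

*5) Closing the Estimates:* Convexity and (5) give

$$(K+k+1)\Delta_{k+1}-(K+k)\Delta_k\le\langle g_k,w_k\rangle.$$

Summing over $k$ and using (13) and (19), we obtain

$$2K\,\mathbb E\Delta_K-K\Delta_0\le\frac{D^2}\gamma-\frac\gamma4\,\mathbb EW+\mathbb E\big[\|e\|_-\|w\|_+\big].$$

By (14) and the arithmetic–geometric mean inequality,

$$\|e\|_-\|w\|_+\le\frac18\Big(\gamma W+\frac{D^2}\gamma\Big)+Cm\gamma\|e\|_-^2.$$

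With (19), this yields

$$2K\,\mathbb E\Delta_K-K\Delta_0\le\frac{9D^2}{8\gamma}-\frac\gamma8\,\mathbb EW+Cm\gamma L\,\mathbb E\mathcal E. \tag{22}$$

Also by (14),

$$\|g\|_-\|v\|_+\lesssim\frac\gamma K\big(mW+\|g-G\|_-^2\big).$$

Insert this bound into (16), and use (19) and $m^2L\gamma/K=\varepsilon_0$. We get

$$\mathbb E\mathcal E\le Cm\,\mathbb E\Big[\Delta_0+\Delta_K+\frac{\gamma W}K\Big]+C\varepsilon_0\,\mathbb E\mathcal E .$$

For small $\varepsilon_0$, the last term is absorbed on the left. The last term of (22) is then at most $C'\varepsilon_0\,\mathbb E[K\Delta_0+K\Delta_K+\gamma W]$, with $C'$ universal. Fix $\varepsilon_0$ so that also $C'\varepsilon_0\le1/20$.

Strong convexity gives $D^2\le2\Delta_0/\mu$, and (1) gives $\gamma K\mu\ge20$. Thus (22) implies

$$1.95\,\mathbb E\Delta_K\le(1.05+0.1125)\,\Delta_0,$$

which proves the lemma. ∎

### C. Proof of Theorem 2

Suppose that an epoch begins after round $t_*$. If round $t$ belongs to its sweep, then some pair is inactive in all rounds strictly between $t_*$ and $t$. Hence

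$$S(t)\le S(t_*)+\ln\big(1+\sqrt{\mu/L_{\min}}\big).$$

Let $t_{-1}$ be the last round of the sweep, and let $t_k$ be the last round of slot $k$. We show by induction on $k$ that every round $t$ of slot $k$ satisfies

$$S(t)\le S(t_{-1})+\frac{k+1}{\sqrt\kappa}.$$

If $t=t_{k-1}+1$, use $c(t-1,t)\le1/\sqrt\kappa$. Otherwise, (2) failed after round $t-1$ for some $r$ and $h$. Then $\lambda(t_{k-h},t)>L/h^2$, so $c(t_{k-h},t)\le h/\sqrt\kappa$. The bound at $t_{k-h}$ completes the induction.

Thus every round $t$ of the epoch satisfies

$$S(t)\le S(t_*)+\frac K{\sqrt\kappa}+\ln\big(1+\sqrt{\mu/L_{\min}}\big)\le S(t_*)+C\Lambda.$$

If $E$ epochs are complete after round $T$, then round $T+1$ belongs to epoch $E+1$. Hence $S\le C\Lambda(E+1)$. The number $E$ depends only on the schedule, so Lemma 1 bounds the relative error by

$$(2/3)^E\le\tfrac32\,(2/3)^{S/(C\Lambda)}. \qquad ∎$$

### D. Proof of Theorem 3

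*1) The Instance:* Take a shortest path $0=t_0<\dots<t_J=T+1$. For hop $j$, let $\lambda_j=\lambda(t_{j-1},t_j)>0$ be attained by region $r_j$ and the set $\mathcal N_j$ of inactive clients. Put

$$\sigma_j=\sqrt{\frac\mu{\lambda_j}},\qquad a_j=\frac{\sigma_j}{1+\sigma_j}\le\ln(1+\sigma_j),\qquad a_0=a_{J+1}=0.$$

Create nodes $0,\dots,2J$. Node $2j-1$ lies in region $r_j$ and has mass $b_{2j-1}=a_j$. Node $2j$ lies in region $1$ and has mass $b_{2j}=a_j+a_{j+1}$. The total mass is at most $3S$.

Give node $i$ its own $d$ coordinates within its region. Let $U_i$ be a uniformly random unit vector on these coordinates, drawn independently for each $i$. Write

$$\phi_i(x)=\frac{\langle U_i,x\rangle}{\sqrt{b_i}},\qquad\psi(s)=\big(\max\{|s|-\eta,0\}\big)^2,$$

where $\eta>0$. Define

$$f_n=\sum_{j:\,n\in\mathcal N_j}\frac{L_{n,r_j}a_j}{8}\Big[\psi(\phi_{2j-2}-\phi_{2j-1})+\psi(\phi_{2j-1}-\phi_{2j})\Big].$$

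Add the term $-\zeta\phi_0$ to one client in $\mathcal N_1$, with $\zeta>0$ chosen so that $F(0)-F^*=1$.

The function $\psi$ is convex and $2$-smooth, and $(s-s')^2\le2s^2+2s'^2$. In the first-order remainder of $f_n$, node $2j-1$ therefore contributes at most $\frac12L_{n,r_j}\langle U_{2j-1},h\rangle^2$. By Assumption 2, node $2j$ contributes at most $\frac14L_{n,1}\langle U_{2j},h\rangle^2$. Hence Assumption 1 holds.

*2) The Last Node Is Not Found:* Fix an admissible algorithm, and regard its output as a query in round $T+1$. Let $Q$ bound both the number and the norms of its queries. Consider a modified execution in which, during rounds $t_{j-1}<t\le t_j$, the answers omit all links $(i,i+1)$ with $i\ge2j-1$.

Before round $t_j$, the modified answers do not involve $U_{2j}$. They involve $U_{2j-1}$ only through its inner products with queries. This is because the link $(2j-2,2j-1)$ belongs to the clients in $\mathcal N_j$, whose region $r_j$ is inactive strictly between $t_{j-1}$ and $t_j$.

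For $i\in\{2j-1,2j\}$, condition on the other directions and on the algorithm's random bits. Orthonormalize the successive queries on the coordinates of node $i$. By rotation invariance, the projection of $U_i$ on their span through round $t_j$ has expected squared norm at most $Q/d$.

As $d\to\infty$, it follows that, with probability tending to one,

$$|\phi_{2j-1}(x)|,\ |\phi_{2j}(x)|\le\eta/2$$

for all $j$ and all queries $x$ made by round $t_j$. On this event the omitted links have zero gradient, so the two executions agree. In particular, $|\phi_{2J}(\hat x)|\le\eta/2$. Therefore

$$\mathcal R_T\ge\min_{|\phi_{2J}(x)|\le\eta/2}F(x)-F^* . \tag{23}$$

The right side depends neither on the $U_i$ nor on $d$. Both minimizations reduce to strongly convex problems in $\phi\in\mathbb R^{2J+1}$, so we may let $\eta\to0$.

In the limit, $F=\frac12\phi^\top H\phi-\zeta\phi_0$. Here $H$ is $\mu\operatorname{diag}(b)$ plus the Laplacian of a path whose two links in hop $j$ have conductance $\lambda_ja_j/4$. Let $\Gamma=H^{-1}$. Since $\zeta^2\Gamma_{0,0}/2=1$, inequality (23) becomes

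$$\mathcal R_T\ge\frac{\Gamma_{0,2J}^2}{\Gamma_{0,0}\,\Gamma_{2J,2J}}. \tag{24}$$

*3) Decay Along the Chain:* Let $\phi$ be column $0$ of $\Gamma$. It is positive by the maximum principle. For a link $(i,i+1)$ in hop $j$, put

$$\chi_i=\frac{\lambda_ja_j}{4\mu}\cdot\frac{(\phi_i-\phi_{i+1})^2}{\phi_i\phi_{i+1}}.$$

Pairing $H\phi$ with the vector $(1/\phi_i)_i$ gives

$$\mu\sum_ib_i-\mu\sum_i\chi_i=\frac1{\phi_0}>0.$$

Thus $\sum_i\chi_i\le3S$.

Now use $\sqrt s\le1+|\sqrt s-1/\sqrt s|$, followed by the tangent bound for $s\mapsto\ln(1+\sigma_js)$ at $s=1$:

$$\begin{aligned}\frac12\ln\frac{\phi_i}{\phi_{i+1}}&\le\ln\Big(1+2\sigma_j\sqrt{\chi_i/a_j}\Big)\\&\le\ln(1+\sigma_j)+2\sqrt{a_j\chi_i}-a_j\\&\le\ln(1+\sigma_j)+\chi_i .\end{aligned}$$

Summing over the $2J$ links gives

$$\ln\frac{\Gamma_{0,0}}{\Gamma_{0,2J}}\le2(2S+3S)=10S.$$

The same argument from the other end gives $\ln(\Gamma_{2J,2J}/\Gamma_{0,2J})\le10S$. Substitution into (24) proves the theorem. ∎
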